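# Why Routers Collapse: Long-Time Dynamics of Wide Soft Mixtures of Random-Feature Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinite-width theory predicts that a soft Mixture-of-Experts (MoE) under maximal-update scaling keeps a uniform router. The best-known failure in practice is the opposite one: the router sends almost everything to the same expert. We show that these can be consecutive stages of one trajectory. We study a linear softmax router and a fixed number of width-$n$ experts with fixed random hidden layers, trained by population gradient flow on the squared loss. The expert kernel must satisfy a locality condition, which we verify for ReLU experts on closed data manifolds.

The outcome depends on the learning curve $t^{-\alpha}$ of the uniformly routed network. If $\alpha>1$, the router stays uniform until at least time $n^{1/6}$. If $0<\alpha<1$ and the router inputs have positive inner products, then for every such target the router collapses onto one expert at an explicit time $T_n\asymp(\log n)^{2/(1-\alpha)}$. Along subsequences, the transition converges to a rich-get-richer equation that sees the target only through a measure of where it is hard. If the target is hard everywhere, or the router inputs are sufficiently aligned, the collapse lasts until at least time $n^{1/8}$ and the loss is that of a single expert. Under a spectral gap condition, exact load balancing produces input-dependent routing during the transition instead. In an explicit example, that routing is independent of the true partition of the data.

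## 1 Introduction

An MoE is useful only if its router divides the inputs among the experts [3]. Unregularised routers often favour the same few experts for all inputs. The usual explanation is a feedback loop in which a favoured expert is trained more and is therefore favoured more [4, 5]. Load balancing is used to break this loop [5, 6].

Infinite-width theory gives a different picture. Dhir, Cevher and Chennuru Vankadara [1] analyse soft routing under the maximal update parametrisation (μP) [2]. Unless an asymmetric bias or noise is added, the router remains uniform at every fixed training time, and the experts remain identically distributed. Their limit contains no feedback loop. It also leaves open whether a wide network ever leaves the uniform state, and whether it then specialises or collapses.

We answer these questions for non-linear experts with fixed random hidden layers and a local kernel (Assumption 2.4), under population gradient flow on the squared loss. Our contributions are the following.

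- **The scaling exponent decides whether the router moves.** If the uniformly routed loss decays as $t^{-\alpha}$ with $\alpha>1$, the router stays frozen for a time polynomial in the width (Theorem 4.1). If $\alpha<1$ and a spectral gap condition holds, it moves once the expert weights have travelled a distance of order $\log n$.
- **We derive the feedback loop from gradient flow.** In the second case we identify the full non-linear limit of the transition (Theorem 4.2). In this limit the router rewards each expert for its past exposure to an input.
- **Hard tasks cause collapse.** If $\alpha<1$ and the router inputs have positive inner products, one expert captures every input (Theorem 4.3). Under either of two further conditions, it keeps them for a polynomial time, and the mixture has the scaling exponent of a single expert (Theorem 4.4).
- **Balancing need not find the task structure.** Under the gap condition, exact balancing gives input-dependent routing during the transition. For a target that is itself a two-expert mixture, this routing is independent of the true assignment (Section 5).

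## 2 Setup and Background

### 2.1 Mixture of Experts

Inputs lie on a closed smooth manifold $X$ of dimension $d\ge1$. Their law $P$ has a smooth positive density. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2(P)$, and a dot for Euclidean inner products. The router reads a smooth map $\psi:X\to\mathbb R^q$ with $q\ge2$. The main example is $\psi(x)=(1,x)$, a linear router with a trainable bias.

**Definition 2.1 (Soft MoE).** With $m\ge2$ experts of width $n$, the network is
$$f=\sum_{k=1}^m p_kf_k,\qquad f_k(x)=\frac1n\sum_{j=1}^n c_{kj}\,\phi(x;\omega_{kj}),\qquad p(w,x)=\mathrm{Softmax}\big((w_k\cdot\psi(x)+b_k(w))_k\big).$$

**Definition 2.2 (Plain and balanced gates).** The *plain* gate has $b=0$. For the *balanced* gate, $b(w)$ is the vector with zero sum for which $\int p_k\,dP=1/m$ for every $k$. Gradients are taken through $b$. We set $\tilde\psi=\psi$ for the plain gate and $\tilde\psi=\psi-\int\psi\,dP$ for the balanced gate.

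The balancing vector minimises $\int\log\sum_k e^{w_k\cdot\psi+b_k}dP$, which is strictly convex and coercive on $\{\sum_k b_k=0\}$. It is therefore unique, and it is smooth in $w$ by the implicit function theorem. It idealises Sinkhorn and bias-based balancing [15, 16].

Adding a common vector to all $w_k$ changes neither gate. We always subtract the mean, so that $\sum_kw_k=0$. For both gates,
$$mp_k-1=w_k\cdot\tilde\psi+O(|w|^2).\tag{1}$$

### 2.2 Parametrisation and Training

**Setting 2.3.** The hidden weights $\omega_{kj}$ are i.i.d. and are not trained, and $\mathbb E\|\phi(\cdot;\omega)\|^4<\infty$. Independently, $c_{kj}(0)\sim\mathcal N(0,1)$ and, before centring, $w_k(0)\sim\mathcal N(0,I/n)$. For a target $0\ne y\in L^2$, we run gradient flow on $L=\frac12\|y-f\|^2$, with rate $n$ for $c$ and rate $1$ for $w$. Only $n$ varies.

These are the μP scalings of the trained layers. Logits and outputs start at size $n^{-1/2}$, and a gradient of order one moves them at speed of order one. With $r=y-f$, the flow is
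$$\dot f_k=K_k(p_kr),\qquad \dot w=\sum_k\langle r,f_k\nabla_wp_k\rangle,\qquad K_k=\frac1n\sum_j\phi(\cdot;\omega_{kj})^{\otimes2}.\tag{2}$$
Let $K=\mathbb EK_k$. We assume that $K$ almost commutes with smooth functions at high frequency.

**Assumption 2.4 (Local experts).** $K$ is injective. There are $N$, $C$ and $\beta\in(0,\frac14]$ such that, for $\gamma\in\{\frac12,1\}$, all smooth $\chi$ and all $h\in L^2$,
$$\|K^\gamma(\chi h)-\chi K^\gamma h\|\le C\|\chi\|_{C^N}\|K^{\gamma+\beta}h\|.$$

**Proposition 2.5 (ReLU experts are local).** Let $X$ be embedded in a Euclidean space, and let $\phi(x;\omega)=\mathrm{ReLU}(\omega\cdot(1,x))$ with $\omega$ standard Gaussian. Then Assumption 2.4 holds with $\beta=1/(d+3)$.

Setting 2.3 and Assumption 2.4 are in force in all the results below.

### 2.3 Easy and Hard Tasks

At infinite width with a uniform router, the residual is $\bar r_t=e^{-tK/m}y$ and the loss is $\bar L(t)=\frac12\|\bar r_t\|^2$.

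**Definition 2.6.** The task is *easy* if $\bar L(t)=O(t^{-\alpha})$ for some $\alpha>1$. It is *hard* if $\bar L(t)\asymp t^{-\alpha}$ as $t\to\infty$ for some $\alpha\in(0,1)$.

We use four quantities defined by this uniformly routed trajectory:
$$s_t=\|K^{1/2}\bar r_t\|,\qquad g_t=\frac{K^{1/2}\bar r_t}{s_t},\qquad \tau(t)=\frac1m\int_0^ts_{t'}\,dt',\qquad d\mu_t=g_t^2\,dP.$$
The *clock* $\tau$ is the length of the path travelled by an expert's weights, in root-mean-square norm. The probability measure $\mu_t$ is the *difficulty measure*. It records where the gradient is concentrated. For a measure $\mu$, put $\Sigma(\mu)=\int\tilde\psi\tilde\psi^\top d\mu$.

## 3 Related Work

The fixed-time symmetry of wide soft MoEs is due to [1]. Scaling rules for other regimes are developed in [7, 8], and [7] also observes uniform soft routing experimentally. Our results concern times that diverge with the width.

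The feedback explanation of collapse goes back to [4, 5]. Kiselev [10] studies bifurcations of a model in which the reinforcement is postulated. Xu, Deng and Zeng [9] analyse collapse and recovery for a single routing vector, with expert outputs that are fixed or free vectors. Rastegar [11] gives a local calculation for two linear experts in which the unstable direction aligns with the teacher's separator. Modes of expert differentiation are studied in [12], and Chen et al. [13] prove that a router can learn cluster structure. We derive an input-dependent reinforcement equation from random initialisation and follow it through its non-linear stage. For local experts, the unstable direction can be orthogonal to the teacher's.

The division into easy and hard tasks follows the scaling-law literature [14]. Our proofs adapt four classical ideas: defect measures [17, 18], asymptotic integration [19], the bootstrap from linear to non-linear instability [20], and escape from an unstable point along its leading direction [21].

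## 4 Long-Time Dynamics of Soft MoEs

### 4.1 Easy Tasks: The Router Stays Frozen

**Theorem 4.1.** On an easy task, with either gate, $\sup_{t\le n^{1/6}}|w(t)|=O_{\mathbb P}(n^{-1/6})$.

The proof is in Appendix A. It shows that the initial asymmetry is amplified by at most $e^{C\tau}$, and $\tau$ is bounded on an easy task.

### 4.2 Hard Tasks: The Reinforcement Equation

On a hard task $\tau(t)\asymp t^{(1-\alpha)/2}$ diverges. We need the following condition.

**(Gap)** The difference between the two largest eigenvalues of $\Sigma(\mu_t)$ is bounded away from zero for large $t$.

Define a deterministic time $T_n$ by
$$\int_0^{T_n}\lambda_t\,d\tau(t)=\frac12\log n,\qquad \lambda_t=\max_{|v|=1}\frac{\|K^{1/2}((v\cdot\tilde\psi)\,\bar r_t)\|}{s_t}.\tag{3}$$
For a probability measure $\mu$, the *reinforcement equation* for router weights $W$ and functions $a_k$ on $X$ is
$$\partial_\sigma a_k(x)=m\,p_k(W,x)-1,\qquad \partial_\sigma W=m\sum_k\int a_k(x)\,\nabla_wp_k(W,x)\,d\mu(x).\tag{4}$$

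**Theorem 4.2 (The transition).** Consider a hard task and either gate, and assume (Gap).

1. $T_n\asymp(\log n)^{2/(1-\alpha)}$. For every $\varepsilon>0$, $\sup_{t\le(1-\varepsilon)T_n}|w(t)|\to0$ in probability.
2. Take any subsequence along which $\mu_{T_n}$ converges weakly, to $\mu$ say. Let $\lambda^2$ be the top eigenvalue of $\Sigma(\mu)$, with $\lambda>0$ and unit eigenvector $v$. For each $Z\in\mathbb R^m$ with zero sum, (4) has a unique solution $(W^Z,a^Z)$ on $\mathbb R$ satisfying
$$(W_k^Z,a_k^Z)=Z_ke^{\lambda\sigma}\big(v,\;v\cdot\tilde\psi/\lambda\big)+O(e^{2\lambda\sigma})\qquad(\sigma\to-\infty).\tag{5}$$
The router weights at clock time $\tau(T_n)+\sigma$ converge in law to $W^Z(\sigma)$, locally uniformly in $\sigma$. Here $Z$ is obtained by centring $m$ i.i.d. Gaussians of positive variance.

Convergent subsequences always exist, because $X$ is compact. A bounded range of $\sigma$ corresponds to a time interval of length $O(T_n/\log n)$.

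**Mechanism.** On a hard task the residual moves to ever higher frequencies. At those scales a smooth gate is locally constant. All experts therefore learn the same thing near $x$, and expert $k$ learns it at speed $p_k(x)$. Its lead $a_k(x)$ is its accumulated excess exposure to $x$, and the router moves towards the expert that leads. The target enters (4) only through $\mu$.

### 4.3 Collapse onto One Expert

**Theorem 4.3 (Collapse).** Consider a hard task and the plain gate, and suppose that
$$\psi(x)\cdot\psi(x')>0\quad\text{for all }x,x'\in X.\tag{6}$$
Then (Gap) holds. For $\varepsilon\in(0,\frac12)$, let $T_n^\varepsilon$ be the first time at which some expert has $p_k(x)\ge1-\varepsilon$ for every $x\in X$. Then $T_n^\varepsilon/T_n\to1$ in probability.

Condition (6) holds for $\psi(x)=(1,x)$ whenever $X$ lies in the open unit ball. Nothing is assumed about the target beyond its learning curve.

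**Theorem 4.4 (The collapse persists).** In the setting of Theorem 4.3, assume in addition one of the following.

- (i) The task is hard everywhere: $\liminf_{t\to\infty}\mu_t(U)>0$ for every non-empty open $U\subset X$.
- (ii) The router inputs are aligned: $\max_{x,x'}\psi(x)\cdot\psi(x')\le(1+\beta/4)\min_{x,x'}\psi(x)\cdot\psi(x')$.

Fix $\varepsilon>0$. With probability tending to one there is an expert $k$ such that, for all $t\in[(1+\varepsilon)T_n,\,n^{1/8}]$,
$$\min_xp_k(w(t),x)\ge1-\varepsilon,\qquad\left|\frac{L(t)}{\bar L(T_n+m(t-T_n))}-1\right|\le\varepsilon.$$

The denominator is the loss obtained by training one expert alone from time $T_n$. In particular $L(t)\asymp t^{-\alpha}$ throughout this interval. The proofs are in Appendices B and C.

## 5 Long-Time Dynamics of Balanced MoEs

Theorem 4.2 also covers the balanced gate, which cannot collapse. Its limit does not return to uniform routing either.

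**Proposition 5.1 (Balancing gives input-dependent routing).** For the balanced gate and $Z\neq0$, the limit in Theorem 4.2 satisfies
$$\inf_{\sigma\ge0}\ \max_{k,x,x'}\big|p_k(W^Z(\sigma),x)-p_k(W^Z(\sigma),x')\big|>0.$$

The limiting router first moves along the leading principal direction of the hard inputs, measured from the data mean. This can be the wrong direction.

**Proposition 5.2 (The router misses the teacher).** Let $P$ be uniform on the circle $\{|x|=\varrho\}\subset\mathbb R^2$ with $\varrho<1$. Take $\psi(x)=(1,x)$, the ReLU experts of Proposition 2.5, and $y(x)=\mathrm{sign}(x_2)$.

1. The task is hard with $\alpha=1/4$, and (Gap) holds for both gates.
2. For both gates, the limiting router $p(W^Z(\sigma),x)$ depends only on $x_1$. Given $Z$, it is therefore statistically independent of $y(x)$.
3. For the plain gate and $\varrho\le1/6$, Theorem 4.4 applies.

This target is a hard-routed mixture of two constant experts. Its difficulty measure concentrates on the true decision boundary $x_2=0$, where the coordinate that the router needs is zero.

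## 6 Discussion

In this model, uniform routing is long-lived on easy tasks. On hard tasks satisfying (Gap) it lasts for a polylogarithmic time, so the fixed-time limit describes only the first stage of training. Condition (6) then makes the leading instability favour one expert on all inputs. This gives a reason for load balancing that remains even when the parametrisation is stable.

The results have clear limits. They do not cover trained hidden layers, minibatch noise, Adam or Top-K gates. The borderline exponent $\alpha=1$ is open. Persistence is proved only under (i) or (ii). For the balanced gate we describe bounded clock windows around $T_n$, and we do not exclude that the router finds the true partition later.

## References

[1] A. Dhir, V. Cevher, L. Chennuru Vankadara. Why routers freeze: Infinite width learning dynamics for mixture of experts. *NeurIPS*, 2026.

[2] G. Yang, E. Hu. Tensor Programs IV: Feature learning in infinite-width neural networks. *ICML*, 2021.

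[3] R. Jacobs, M. Jordan, S. Nowlan, G. Hinton. Adaptive mixtures of local experts. *Neural Computation*, 1991.

[4] D. Eigen, M. Ranzato, I. Sutskever. Learning factored representations in a deep mixture of experts. arXiv:1312.4314.

[5] N. Shazeer et al. Outrageously large neural networks. *ICLR*, 2017.

[6] W. Fedus, B. Zoph, N. Shazeer. Switch Transformers. *JMLR*, 2022.

[7] L. Chennuru Vankadara, M. Haas, L. Hayward, S. Bordt, A. Breccia. How to scale mixture-of-experts. arXiv:2605.14200.

[8] T. Jiang, B. Bordelon, C. Pehlevan, B. Hanin. Hyperparameter transfer with mixture-of-expert layers. arXiv:2601.20205.

[9] S. Xu, M. Deng, T. Zeng. Softmax routing dynamics in mixture-of-experts models: Collapse and recovery. arXiv:2610.39442.

[10] O. Kiselev. A minimal bifurcation model of load imbalance in a softmax mixture-of-experts router. arXiv:2605.29121.

[11] R. Rastegar. Soft-to-hard routing in sparse mixture-of-experts models. arXiv:2605.02124.

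[12] Collective modes of expert differentiation in mixture-of-experts models. arXiv:2612.45011.

[13] Z. Chen, Y. Deng, Y. Wu, Q. Gu, Y. Li. Towards understanding the mixture-of-experts layer in deep learning. *NeurIPS*, 2022.

[14] B. Bordelon, A. Atanasov, C. Pehlevan. How feature learning can improve neural scaling laws. *ICLR*, 2025.

[15] A. Clark et al. Unified scaling laws for routed language models. *ICML*, 2022.

[16] L. Wang et al. Auxiliary-loss-free load balancing strategy for mixture-of-experts. arXiv:2408.15664.

[17] L. Tartar. H-measures. *Proc. Roy. Soc. Edinburgh A*, 1990.

[18] P. Gérard. Microlocal defect measures. *Comm. PDE*, 1991.

[19] P. Hartman, A. Wintner. Asymptotic integrations of linear differential equations. *Amer. J. Math.*, 1955.

[20] Y. Guo, W. Strauss. Instability of periodic BGK equilibria. *Comm. Pure Appl. Math.*, 1995.

[21] Y. Kifer. The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point. *Israel J. Math.*, 1981.

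[22] Y. Cho, L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

[23] M. Taylor. *Partial Differential Equations II*, Chapter 7. Springer.

[24] R. Seeley. Complex powers of an elliptic operator. *Proc. Sympos. Pure Math.* 10, 1967.

[25] M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.

## Appendix Roadmap

- **Appendix A** rewrites the flow around the uniformly routed trajectory and proves Theorem 4.1.
- **Appendix B** follows the instability from size $n^{-1/2}$ to size one and proves Theorem 4.2.
- **Appendix C** proves Theorems 4.3 and 4.4 and Proposition 5.1.
- **Appendix D** treats ReLU experts and the examples.

## A Exact Dynamics and Easy Tasks

**Conventions.** Write $\|\chi\|_*=\|\chi\|_{C^N}$. The map $w\mapsto p_k(w,\cdot)$ is smooth into $C^N$. We work on the event
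$$\mathcal E_R=\Big\{|w(0)|+\sum_k\big(\|f_k(0)\|+\|K_k-K\|_{\rm op}\big)\le Rn^{-1/2}\Big\}.$$
Each term has second moment $O(1/n)$, so $\mathbb P(\mathcal E_R^c)=O(R^{-2})$ uniformly in $n$. Constants in $\lesssim$ may depend on $R$, but not on $n$ or on time. We let $R\to\infty$ at the end of each proof.

**Multipliers.** Assumption 2.4 gives $\|K^\gamma(\chi h)\|\lesssim\|\chi\|_*\|K^\gamma h\|$ for $\gamma\in\{\frac12,1\}$. Since $K^{1/2}$ has dense range, there is a bounded operator $S_\chi$, linear in $\chi$, with
$$S_\chi K^{1/2}=K^{1/2}\chi,\quad K^{1/2}S_\chi^*=\chi K^{1/2},\quad\|S_\chi\|\lesssim\|\chi\|_*,\quad\|S_\chi h-\chi h\|\lesssim\|\chi\|_*\|K^\beta h\|.\tag{7}$$

**Change of variables.** Define
$$\theta_k=K^{1/2}\!\int_0^tp_kr,\qquad\bar\theta=\frac1mK^{1/2}\!\int_0^t\bar r,\qquad\vartheta_k=\theta_k-\bar\theta,\qquad\xi_k=f_k(0)+(K_k-K)\!\int_0^tp_kr.$$
Then $f_k=K^{1/2}\theta_k+\xi_k$ and $K^{1/2}\bar\theta=y-\bar r$. Consequently
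$$r=\bar r-u-\xi,\qquad u=\sum_kp_kK^{1/2}\vartheta_k,\qquad\xi=\sum_kp_k\xi_k.$$
The loss decreases along the flow, so $\|r\|\lesssim1$ and $\|\xi_k\|\lesssim n^{-1/2}(1+t)$.

Let $\vartheta_k^\circ=\vartheta_k-\frac1m\sum_j\vartheta_j$. The *asymmetry* is $\zeta=(w,\vartheta^\circ)$, with its Hilbert norm $|\zeta|$. Let $J$ be the derivative of $u$ with respect to $(w,\vartheta)$. Substituting into (2) and using $\sum_k\nabla p_k=0$ gives the exact equation
$$\frac d{dt}(w,\vartheta)=\frac sm\,V_t(\zeta)-J^*u+F,\tag{8}$$
where
$$V^w=m\sum_k\langle S_{\nabla p_k}g_t,\vartheta_k^\circ\rangle,\qquad V_k^\vartheta=S_{mp_k-1}\,g_t,$$
$$F^w=\sum_k\langle r,\xi_k\nabla p_k\rangle-\sum_k\langle\xi,(K^{1/2}\vartheta_k^\circ)\nabla p_k\rangle,\qquad F_k^\vartheta=-K^{1/2}(p_k\xi).$$
While $\zeta$ is bounded, $|V_t(\zeta)|\lesssim|\zeta|$ and $|F|\lesssim n^{-1/2}(1+t)$.

**Proof of Theorem 4.1.** The spectral theorem gives $s_t\lesssim(1+t)^{-1/2}\|\bar r_{t/2}\|$. Hence $s$ is integrable on an easy task.

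Put $\rho=|(w,\vartheta)|$ and suppose $\rho\le1$. Since $u$ is linear in $\vartheta$, applying $J$ to $(w,\vartheta)$ gives $u+O(\rho^2)$. Thus
$$-\langle J^*u,(w,\vartheta)\rangle\le-\|u\|^2+C\|u\|\rho^2\lesssim\rho^4.$$
By (8), $\dot\rho\lesssim(s+\rho^2)\rho+n^{-1/2}(1+t)$. As long as $\rho\le1$ and $\int_0^t\rho^2\le1$, Grönwall's inequality gives $\rho\lesssim n^{-1/2}(1+t)^2$. For $t\le n^{1/6}$ this yields $\rho\lesssim n^{-1/6}$ and $\int_0^t\rho^2\lesssim n^{-1/6}$. So neither restriction is reached for large $n$. ∎

## B The Transition

### B.1 Consequences of the Power Law

For $\gamma\ge0$ we have $\|K^\gamma\bar r_t\|\lesssim(1+t)^{-\gamma}\|\bar r_{t/2}\|$. Also $d\bar L/dt=-s^2/m$, and $s$ decreases. For a large constant $C$ and $t\geq1$, it follows that $ts_t^2\gtrsim\bar L(t)-\bar L(Ct)\gtrsim t^{-\alpha}$. Therefore
$$s\asymp(1+t)^{-\frac{1+\alpha}2},\qquad1+\tau\asymp(1+t)s\asymp(1+t)^{\frac{1-\alpha}2},\qquad\|K^\gamma g\|\lesssim(1+t)^{-\gamma}.\tag{9}$$
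In this appendix we index quantities by the clock, and a prime denotes $d/d\tau$. We have $\|g'\|\le\|Kg\|/s\lesssim(1+\tau)^{-1}$.

Define $M_\tau:\mathbb R^q\to L^2$ by $M_\tau v=S_{v\cdot\tilde\psi}\,g_\tau$. Its norm is $\lambda_\tau$. By (7) and (9),
$$M_\tau^*M_\tau=\Sigma(\mu_\tau)+o(1).$$
Under (Gap), for large $\tau$ the top singular value is bounded above and below, and is uniformly separated from the others. Let $v_\tau$ be a continuous choice of top unit eigenvector of $M_\tau^*M_\tau$. Put
$$\Lambda(\tau)=\int_0^\tau\lambda_\sigma\, d\sigma,\qquad A(\tau)=n^{-1/2}e^{\Lambda(\tau)},\qquad\tau_n=\tau(T_n).$$
Then $A(\tau_n)=1$, $\tau_n\asymp\log n$ and $T_n\asymp(\log n)^{2/(1-\alpha)}$. Since $A$ grows exponentially, for $j>0$ and real $b$,
$$\int_0^\tau A^j(1+\sigma)^b\,d\sigma\lesssim A(\tau)^j(1+\tau)^b.\tag{10}$$

Let $Q=\|K^{1/2}u\|/s$. The $w$-component of $J^*u$ is $\sum_k\langle S_{\nabla p_k}K^{1/2}u,\vartheta_k^\circ\rangle$. Its centred $\vartheta$-components are $S_{p_k-1/m}K^{1/2}u$. For bounded $\zeta$, both are $O(s|\zeta|Q)$. Centring (8) therefore gives
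$$\zeta'=V_\tau(\zeta)+O(|\zeta|Q)+\tilde F,\qquad|\tilde F|\le\frac ms|F|\lesssim n^{-1/2}(1+\tau)^{b}\lesssim A,\tag{11}$$
for some constant $b$. Here $\tilde F$ is the centred part of $mF/s$.

By (1), the linear part of $V_\tau$ acts on each $\zeta_k=(w_k,\vartheta_k^\circ)$ as
$$B_\tau=\begin{pmatrix}0&M_\tau^*\\M_\tau&0\end{pmatrix},\qquad\|B_\tau\|=\lambda_\tau.$$
The remainder has derivative $O(|\zeta|)$ on bounded sets, uniformly in $\tau$.

### B.2 The Linear Equation

Let $U(\tau,\sigma)$ be the propagator of $z'=B_\tau z$. For $\tau\ge\sigma$ its norm is at most $e^{\Lambda(\tau)-\Lambda(\sigma)}$. The top unit eigenvector of $B_\tau$ is $e_\tau=2^{-1/2}(v_\tau,M_\tau v_\tau/\lambda_\tau)$.

**Lemma B.1.** There is $\eta=(\eta^w,\eta^\vartheta)$ with $\eta^w\ne0$ such that, as $\tau\to\infty$,
$$e^{-\Lambda(\tau)}U(\tau,0)z=\langle\eta,z\rangle e_\tau+O(|z|/\tau).$$

*Proof.* The spectral gap and $\|B'\|\lesssim1/\tau$ give $|e'|\lesssim1/\tau$. For a solution $z$, write $e^{-\Lambda}z=\kappa e+z^\perp$ with $z^\perp\perp e$. The norm of $e^{-\Lambda}z$ does not increase, and for large $\tau$,
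$$\kappa'=\langle e',z^\perp\rangle,\qquad|z^\perp|'\le-c|z^\perp|+|\kappa||e'|.$$
Hence $z^\perp=O(|z(0)|/\tau)$ and $\kappa'=O(|z(0)|/\tau^2)$. So $\kappa$ converges to a bounded linear functional of $z(0)$, which defines $\eta$.

Consider the solution with $\kappa(\tau_0)=1$ and $z^\perp(\tau_0)=0$. It has $\kappa(\infty)=1+O(1/\tau_0)$, and it extends back to time zero. Taking $\tau_0$ large shows that $\eta\ne0$.

Let $\Gamma=\mathrm{diag}(I,-I)$ and $U=U(\tau,0)$. Since $\Gamma B=-B\Gamma$, we have $U^*\Gamma U=\Gamma$, and therefore $U\Gamma U^*=\Gamma$. As $\eta=\lim e^{-\Lambda}U^*e_\tau$,
$$|\eta^w|^2-\|\eta^\vartheta\|^2=\langle\eta,\Gamma\eta\rangle=\lim e^{-2\Lambda}\langle e_\tau,\Gamma e_\tau\rangle=0.$$
Together with $\eta\ne0$, this forces $\eta^w\ne0$. ∎

The last step shows that the router's initial noise always excites the leading mode.

### B.3 Escape from Uniform Routing

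Put $I(\tau)=\int_0^\tau sQ^2\,d\sigma$.

**Lemma B.2.** Suppose that $|\zeta|\le\min(C_1A,R_1)$ on $[0,\tau]$, with $C_1\ge1$. Then
$$\|u\|^2+I\lesssim C_1^2sA^2,\qquad\int_0^\tau Q\lesssim C_1A,$$
with constants that depend on $R_1$ but not on $C_1$.

*Proof.* We have $|J^*u|^2\ge\sum_k\|K^{1/2}(p_ku)\|^2\ge s^2Q^2/m$. By (8),
$$\tfrac12(\|u\|^2)'=\langle J^*u,V+mF/s\rangle-\frac ms|J^*u|^2.\tag{12}$$
Young's inequality gives $(\|u\|^2)'+sQ^2\lesssim C_1^2sA^2$. Integrating, with $u(0)=0$ and (10), proves the first bound.

Since $s$ decreases, the integral of $Q^2$ over a unit interval ending at $\sigma$ is $O(C_1^2A(\sigma)^2)$. Apply Cauchy–Schwarz on each unit interval and sum to get the second bound. ∎

**Lemma B.3.** There is $\delta>0$ such that $|\zeta|\lesssim A$ while $A\le\delta$. There are random vectors $Z^n$ with zero sum, bounded on $\mathcal E_R$, that converge in law to a vector $Z$ as in Theorem 4.2. If $\tau=\tau(n)\to\infty$ with $A(\tau)\le\delta$, then
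$$\zeta_k(\tau)/A(\tau)=Z_k^n\,\big(v_\tau,M_\tau v_\tau/\lambda_\tau\big)+O(A(\tau))+o(1).$$

*Proof.* While $|\zeta|\le C_1A\le1$, (11) gives $|\zeta|'\le(\lambda_\tau+C|\zeta|+CQ)|\zeta|+|\tilde F|$. Moreover,
$$\sqrt n\Big(|\zeta(0)|+\int_0^\tau e^{-\Lambda}|\tilde F|\Big)\le C_0$$
for a constant $C_0\geq1$ independent of $C_1$. By Lemma B.2 and Grönwall's inequality, $|\zeta|\le C_0e^{CC_1A}A$. Choosing $C_1=2C_0$ and then $\delta$ small closes the bootstrap.

Let $\zeta^{\rm lin}$ solve $z'=Bz+\tilde F$ with initial value $\zeta(0)$. Duhamel's formula gives
$$|\zeta-\zeta^{\rm lin}|\lesssim A(\tau)\int_0^\tau(A+Q)\lesssim A(\tau)^2.$$

On any fixed time interval, $\zeta$, $u$ and $\xi$ are $O(n^{-1/2})$. On such an interval the centred part of $F^\vartheta$ is $O(1/n)$. Up to $O(1/n)$, $F^w$ is the centring over $k$ of
$$F_k^0(t)=\frac1m\Big\langle\bar r_t\tilde\psi,\ f_k(0)+\frac1m(K_k-K)\int_0^t\bar r\Big\rangle.$$
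The forcing after a fixed clock time $\sigma_*$ contributes at most $C\int_{\sigma_*}^\infty e^{-\Lambda}(1+\sigma)^b d\sigma$ to $\zeta^{\rm lin}/A$. This tends to zero as $\sigma_*\to\infty$. Apply Lemma B.1 to the initial value and to the forcing before $\sigma_*$, and then let $\sigma_*\to\infty$. This gives the stated expansion, where $Z^n$ is the centring of
$$\sqrt{n/2}\,\Big(\eta^w\cdot w_k(0)+\int_0^\infty\eta^w_{\tau(t)}\cdot F_k^0(t)\,dt\Big),\qquad\eta_\sigma=U(0,\sigma)^*\eta.$$
Here $w_k(0)$ is taken before centring. Lemma B.1 and the propagator bound give $|\eta_\sigma|\le e^{-\Lambda(\sigma)}$, so the integral converges and $Z^n$ is bounded on $\mathcal E_R$.

These $m$ variables are i.i.d. The first term is a Gaussian of variance $|\eta^w|^2/2>0$. The second is independent of the first. It is a normalised sum of $n$ i.i.d. centred square-integrable variables, one for each neuron. The central limit theorem completes the proof. ∎

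At time $(1-\varepsilon)T_n$, (9) gives $\tau_n-\tau\gtrsim\varepsilon\log n$, so $A\to0$. This proves part 1 of Theorem 4.2.

### B.4 The Residual Remains Unperturbed

When $\zeta$ is of order one, Lemma B.2 only shows that $Q$ is bounded on average. We need it to be small.

**Lemma B.4.** Fix $\sigma_1$ and $R_1\ge1$. Stop at the earlier of $\tau_n+\sigma_1$ and the first time that $|\zeta|=R_1$. Up to this time,
$$\|u\|^2\lesssim s(\tau_n)\tau_n^{-1/2},\qquad\int Q^2\,d\tau\lesssim\tau_n^{-1/2}.$$

*Proof.* Constants may depend on $\sigma_1$ and $R_1$. By Lemma B.3, $|\zeta|\lesssim A\lesssim1$ up to the stopping time, so Lemma B.2 applies. Write $\epsilon_n$ for any term of size $n^{-1/2}(\log n)^{O(1)}$.

We estimate $\langle u,JV\rangle$ in (12) more carefully. We have
$$JV=\sum_kp_kK^{1/2}V_k^\vartheta+\sum_k(\nabla p_k\cdot V^w)\,K^{1/2}\vartheta_k^\circ.$$
The multiplier bound with $\gamma=1$ and (9) give
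$$\|K^{1/2}V_k^\vartheta\|=\|K((mp_k-1)\bar r)\|/s\lesssim A(1+t)^{-1/2}.$$
Split $\vartheta^\circ_k=\int_0^\tau V_k^\vartheta+\hat\vartheta_k$. By (10), $K^{1/2}$ applied to the first part is also $O(A(1+t)^{-1/2})$. By (11) and Cauchy–Schwarz,
$$\|\hat\vartheta_k\|\lesssim\int_0^\tau AQ+\epsilon_n\lesssim A\sqrt{I/s}+\epsilon_n.$$

For the terms containing $\hat\vartheta$, use $\langle u,\chi K^{1/2}\hat\vartheta\rangle=\langle S_\chi K^{1/2}u,\hat\vartheta\rangle$. For the others, use $\|u\|\lesssim\sqrt sA$ and $(1+t)s\asymp1+\tau$. This gives
$$|\langle u,JV\rangle|\lesssim sA^2(1+\tau)^{-1/2}+sQ\big(A^2\sqrt{I/s}+\epsilon_n\big).$$
Insert this into (12), apply Young's inequality and integrate:
$$\|u\|^2+I(\tau)\lesssim s(\tau_n)\tau_n^{-1/2}+\int_0^\tau A^4I.$$
Since $\int A^4\lesssim1$, Grönwall's inequality removes the last term. Finally, $s\gtrsim s(\tau_n)$ on the whole interval, which turns the bound on $I$ into the bound on $\int Q^2$. ∎

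### B.5 Proof of Theorem 4.2, Part 2

**The limiting solution.** Regard the $a_k$ as elements of $L^2(\mu)$ with zero sum. Equation (4) is gradient ascent on
$$\Phi(W,a)=\sum_k\int a_k(mp_k-1)\,d\mu.$$
Its linear part $B$ is self-adjoint with norm $\lambda$. The leading term $z_0$ of (5) solves the linear equation, and the remainder $\mathcal R$ has derivative $O(|z|)$.

For large $\sigma_0$, consider the map
$$z\mapsto z_0+\int_{-\infty}^\sigma e^{(\sigma-\sigma')B}\mathcal R(z(\sigma'))\,d\sigma'.$$
It is a contraction on a ball around $z_0$ for the norm $\sup_{\sigma\le-\sigma_0}e^{-2\lambda\sigma}|z(\sigma)|$. This gives existence, uniqueness and continuity in $Z$.

The formula $a_k=\int_{-\infty}^\sigma(mp_k-1)$ defines $a_k$ on all of $X$, and (5) then holds in the supremum norm. On each half-line $(-\infty,\sigma]$ the functions $a_k$ are bounded, and hence so is $\Phi$. Since $\int_{-\infty}^\sigma|W'|^2\le\Phi(\sigma)$, the solution is global.

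**Convergence.** We have $\lambda_{\tau_n}\to\lambda$. The law of $Z$ is symmetric, so we may assume that $v_{\tau_n}\to v$. Fix $\sigma_1$ and put
$$Y(\sigma)=\big(W^{Z^n}(\sigma),\ a^{Z^n}(\sigma)\,g_{\tau_n}\big).$$
Choose $R_1>1+\sup_{\sigma\le\sigma_1}|Y|$, uniformly on $\mathcal E_R$. On a window $[-\sigma_0,\sigma_1]$, the following hold.

- $g_{\tau_n+\sigma}-g_{\tau_n}\to0$ in $L^2$, because $\|g'\|\lesssim1/\tau$.
- $S_\chi g_{\tau_n}-\chi g_{\tau_n}\to0$ uniformly for bounded $\|\chi\|_*$, by (7) and (9).
- $\int a_k\nabla p_k\,d(\mu_{T_n}-\mu)\to0$ uniformly, because these integrands form a compact subset of $C(X)$.

Hence $Y'=V_{\tau_n+\sigma}(Y)+o(1)$. By (11) and Lemma B.4, $\zeta(\tau_n+\cdot)$ solves the same equation up to the stopping time, with an error that is $o(1)$ in $L^1$.

On the window, $A(\tau_n+\sigma)\to e^{\lambda\sigma}$. Lemma B.3 and (5) give $|\zeta-Y|\le Ce^{-2\lambda\sigma_0}+o(1)$ at $\sigma=-\sigma_0$. Between the two trajectories, $V$ has Lipschitz constant at most $\lambda+Ce^{\lambda\sigma}+o(1)$. These constants $C$ do not depend on $\sigma_0$. Grönwall's inequality yields
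$$\sup_{-\sigma_0\le\sigma\le\sigma_1}|\zeta(\tau_n+\sigma)-Y(\sigma)|\le Ce^{-\lambda\sigma_0}+o(1).$$
In particular, $|\zeta|$ does not reach $R_1$. Let $n\to\infty$ and then $\sigma_0\to\infty$. On $\mathcal E_R$ we obtain
$$\zeta(\tau_n+\cdot)-Y\to0\quad\text{locally uniformly.}\tag{13}$$
Since $Z^n$ converges in law to $Z$, and $W^Z$ is continuous in $Z$, the theorem follows. ∎

## C Collapse and Its Persistence

### C.1 Proof of Theorem 4.3

**The gap.** For any probability measure $\mu$, the non-zero spectrum of $\Sigma(\mu)$ is that of the kernel $\psi(x)\cdot\psi(x')$ on $L^2(\mu)$. This kernel is strictly positive. By the Perron–Frobenius theorem for integral operators, its top eigenvalue is simple, with a positive eigenfunction $v\cdot\psi$. The identity $v=\lambda^{-2}\Sigma(\mu)v$ extends the positivity to all of $X$. The probability measures on $X$ form a compact set, so the gap is uniform in $\mu$.

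**A cone.** Let $\mathcal C=\{\int\psi\,d\nu:\nu\text{ a finite positive measure}\}$, and put $D(z)=\min_xz\cdot\psi(x)$. The function $D$ is superadditive. By (6),
$$D\Big(\int\psi\,d\nu\Big)\asymp\nu(X)\asymp\Big|\int\psi\,d\nu\Big|.\tag{14}$$

**The winner.** Almost surely $Z$ has a unique largest coordinate, say $Z_1$. For $k\ne1$ put $z_k=W_1-W_k$. By (5), $D(z_k)>0$ for very negative $\sigma$. As long as this holds for all $k\neq1$, we have $p_1>p_k$ on $X$, and hence $a_1>a_k$. With $\bar a=\sum_jp_ja_j$, equation (4) gives
$$z_k'=m\int\big[(p_1-p_k)(a_1-\bar a)+p_k(a_1-a_k)\big]\psi\,d\mu.$$
Both terms in the bracket are non-negative. So $D(z_k)$ increases, the inequalities persist for all $\sigma$, and $z_k\in\mathcal C$.

For $\sigma\ge0$ it follows that $p_1-p_k\gtrsim1$ and $a_1-a_k\gtrsim\sigma$. Also $p_k\ge e^{-z_k\cdot\psi}/m$. Therefore, for almost every $\sigma\geq0$,
$$D(z_k)'\gtrsim\sigma\int e^{-z_k\cdot\psi}\,d\mu.\tag{15}$$
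If $D(z_k)$ stayed bounded, then $z_k$ would stay bounded by (14), contradicting (15). So $p_1\to1$ uniformly on $X$.

Every subsequence has a further subsequence to which Theorem 4.2 applies. Along it, part 2 shows that $\tau(T_n^\varepsilon)-\tau_n$ is bounded above in probability. Part 1 gives the matching lower bound on $T_n^\varepsilon/T_n$. Hence $T_n^\varepsilon/T_n\to1$ in probability. ∎

### C.2 Proof of Theorem 4.4

Either hypothesis implies that, for all large $t$ and all $z\in\mathcal C$,
$$\int e^{-z\cdot\psi}\,d\mu_t\gtrsim e^{-(1+\beta/4)D(z)}.\tag{16}$$
Under (ii) the inequality holds pointwise. Under (i), cover $X$ by finitely many open sets on which $\psi$ varies little. By (14), $z\cdot\psi\le(1+\beta/4)D(z)$ on a set of the cover that contains a minimiser of $z\cdot\psi$. That set has $\mu_t$-mass bounded below. Inequality (16) also passes to weak limits.

Pass to a subsequence as in Theorem 4.2. After relabelling the experts, restrict to the part of $\mathcal E_R$ on which $Z_1^n\ge Z_k^n+1/R$ for all $k\ne1$. The discarded probability is small for large $R$ and $n$. By (15) and (16), for $\sigma\ge1$,
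$$e^{(1+\beta/4)D(W_1-W_k)}\gtrsim\sigma^2.\tag{17}$$
So $\max_x(1-p_1)$ is integrable over $\sigma\geq1$, and $a_1-a_k=m\sigma+O(1)$ uniformly on $X$.

Fix a large $\sigma_1$, and let $T'$ be the time with clock $\tau_n+\sigma_1$. Below, constants do not depend on $\sigma_1$, and $n$ is large in terms of $\sigma_1$.

**Step 1: a single-expert reference.** For $t\ge T'$ put $\tilde r_t=\bar r_{T'+m(t-T')}$, so that $d\tilde r/dt=-K\tilde r$. Let $\tilde s$, $\tilde g$ and $\tilde\mu$ be the corresponding speed, direction and measure. Define
$$\ell_0=m\sigma_1,\qquad\ell(t)=\ell_0+\int_{T'}^t\tilde s,\qquad H=t\tilde s.$$
By (9), $H\asymp\tau_n+\ell$ and $\ell\lesssim\sqrt t$. For $t\le n^{1/8}$ we have $\|\xi_k\|\le\tilde s\ell^{-3}$, because $\tilde s\gtrsim1/t$ and $n^{-1/2}t^{7/2}\to0$. Put
$$\Delta_k=\theta_1-\theta_k,\qquad\upsilon=\theta_1-\sum_{k\ne1}S_{p_k}^*\Delta_k-\bar\theta(T')-\int_{T'}^tK^{1/2}\tilde r,\qquad\tilde Q=\frac{\|K\upsilon\|}{\tilde s}.$$
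By (7), $r=\tilde r-K^{1/2}\upsilon-\xi$.

At time $T'$, (13) gives $\Delta_k=\ell_0\tilde g_{T'}+O(1)$. At that time $K^{1/2}\upsilon=u$ and $\upsilon=\sum_kS^*_{p_k}\vartheta_k$. By (8), the mean of the $\vartheta_k$ has norm at most $\int Q\,d\tau+o(1)$. For fixed $\sigma_1$ this is bounded by Lemma B.2, and so $\|\upsilon(T')\|$ is bounded. With Lemma B.4, we get
$$E:=\|\upsilon\|^2+t\|K^{1/2}\upsilon\|^2=o(\tau_n)\quad\text{at }t=T'.$$

We argue on the maximal interval within $[T',n^{1/8}]$ on which
$$\sum_{k\ne1}\|p_k\|_*\le\epsilon:=\ell^{-2+\beta},\qquad\|\Delta_k\|\le2\ell.\tag{18}$$
Both inequalities are strict at $T'$. For the first, this follows from (17) and estimate (22) below.

**Step 2: the residual follows the reference.** Under (18), $\|\nabla p_j\|_*\lesssim\epsilon$ for every $j$. Also $\|K^{1/2}r\|\lesssim\tilde s(1+\tilde Q)$. By (2),
$$\Big|\frac{dw}{d\ell}\Big|\lesssim\epsilon\ell(1+\tilde Q),\qquad\frac{d\Delta_k}{d\ell}=\tilde g+O(\epsilon+\tilde Q).\tag{19}$$
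Differentiating $\upsilon$ gives $d\upsilon/d\ell=-K\upsilon/\tilde s+G$, where
$$\|G\|\lesssim(\epsilon+\epsilon^2\ell^2)(1+\tilde Q)\lesssim\ell^{-3/2}(1+\tilde Q).$$
The last step uses $\beta\le1/4$. Hence
$$\frac12\frac{dE}{d\ell}\le-H\tilde Q^2+C\ell^{-3/2}(\sqrt E+H\tilde Q)(1+\tilde Q).$$
For large $\ell_0$, Young's inequality turns this into
$$\frac{dE}{d\ell}+H\tilde Q^2\lesssim\ell^{-3/2}(1+E)+H\ell^{-3}.$$
Since $H\asymp\tau_n+\ell$, Grönwall's inequality gives
$$E\lesssim\tau_n,\qquad\int\tilde Q^2\,d\ell\lesssim1.\tag{20}$$
Give the measure $d\ell$ an atom of mass $\ell_0$ at $T'$. By (19), (20) and Cauchy–Schwarz,
$$\Delta_k(t)=\int_{[T',t]}\tilde g_{t'}\,d\ell(t')+O(\sqrt\ell).\tag{21}$$
This strictly improves the second bound in (18).

**Step 3: the force on the router has a sign.** Write $h_t=K^{1/2}\tilde r_t$. Let $T'\le t'\le t$, with midpoint $\bar t$. For $0\le e\le(t-t')/2$,
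$$\frac d{de}\langle\chi h_{\bar t+e},h_{\bar t-e}\rangle=\langle(K\chi-\chi K)h_{\bar t+e},h_{\bar t-e}\rangle=O\big(\|\chi\|_*\,t^{-1-\beta}\tilde s_t\tilde s_{t'}\big).$$
Here we used Assumption 2.4, (9) and $\bar t+e\ge t/2$. Integrating in $e$ and using (7) gives
$$\langle S_\chi\tilde g_t,\tilde g_{t'}\rangle=\frac{\tilde s_{\bar t}^2}{\tilde s_t\tilde s_{t'}}\int\chi\,d\tilde\mu_{\bar t}+O(\|\chi\|_*t^{-\beta}).$$
Define the positive measure
$$\nu_t=\int_{[T',t]}\frac{\tilde s_{\bar t}^2}{\tilde s_t\tilde s_{t'}}\,\tilde\mu_{\bar t}\,d\ell(t').$$
The ratio is bounded below for $t'\ge t/2$, and these times carry a fixed fraction of the mass of $d\ell$. So $\nu_t(X)\gtrsim\ell$.

For $k\ne1$ we have $\dot w_k=\langle r,p_k(f_k-f)\psi\rangle$, and
$$f_k-f=-K^{1/2}\Delta_k+\sum_{j\ne1}p_jK^{1/2}\Delta_j+\xi_k-\xi.$$
Replace $K^{1/2}r$ by $\tilde s\tilde g$, insert (21), and use $t^{-\beta}\lesssim\ell^{-2\beta}$. This gives
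$$-\frac{dw_k}{d\ell}=\int p_k\psi\,d\nu_t+O\big(\epsilon\ell\tilde Q+\epsilon\sqrt\ell+\epsilon\ell^{1-2\beta}+\epsilon^2\ell\big).$$
The error has a bounded integral over $\ell\ge\ell_0$. For the first term this follows from Cauchy–Schwarz and (20). The other three are integrable powers of $\ell$.

**Step 4: closing the bootstrap.** Since $w_1=-\sum_{k\ne1}w_k$, we obtain $w_1-w_k=z_k+O(1)$, where $z_k\in\mathcal C$ is now defined by
$$z_k(T')=(W_1-W_k)(\sigma_1),\qquad\frac{dz_k}{d\ell}=\int\Big(p_k+\sum_{j\ne1}p_j\Big)\psi\,d\nu_t.$$
In particular $p_1\gtrsim1$ and $p_k\asymp e^{-z_k\cdot\psi}$. By (14) and (16),
$$\frac{dD(z_k)}{d\ell}\gtrsim\ell\,e^{-(1+\beta/4)D(z_k)}.$$
With (17), this gives $e^{(1+\beta/4)D(z_k)}\gtrsim\ell^2$.

Write $p_k=\pi_k/(1+\sum_{j\ne1}\pi_j)$, where $\pi_k=e^{-(w_1-w_k)\cdot\psi}$. By (14), the norms $\|\pi_j\|_*$ are bounded, and
$$\|p_k\|_*\lesssim\|\pi_k\|_*\lesssim(1+D(z_k))^Ne^{-D(z_k)}\lesssim e^{-(1-\beta/8)D(z_k)}\lesssim\ell^{-2+3\beta/4}.\tag{22}$$
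For large $\sigma_1$ this strictly improves the first bound in (18). Hence (18) holds on all of $[T',n^{1/8}]$. Since $T'/T_n\to1$, taking $\sigma_1$ large proves the claim about the gate.

For the loss, (20) gives $t\|K^{1/2}\upsilon\|^2\lesssim\tau_n$, whereas $t\|\tilde r_t\|^2\asymp t^{1-\alpha}\gtrsim\tau_n^2$. Also $\|\xi\|\lesssim\tilde s=o(\|\tilde r\|)$. So $\|r\|/\|\tilde r\|\to1$ uniformly on the interval. Finally, $|d\log\bar L/dt|\lesssim1/t$, so $T'$ may be replaced by $T_n$ in the reference loss. ∎

### C.3 Proof of Proposition 5.1

Let $\rho(\sigma)$ be the norm of $a=(a_k)$ in $L^2(\mu)^m$. From the gradient structure in Appendix B.5,
$$\rho\rho'=\Phi,\qquad\Phi'\ge\|a'\|^2_{L^2(\mu)}\ge(\rho')^2.$$
By (5), $\rho$ and $\Phi$ are positive for very negative $\sigma$, and hence for all $\sigma$. The display then implies $\rho''\ge0$. So $\|a'(\sigma)\|_{L^2(\mu)}\ge\rho'(0)>0$ for $\sigma\ge0$.

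Since $a_k'=mp_k-1$, at each such $\sigma$ some $p_k$ differs from $1/m$ at some input by a fixed positive amount. Its $P$-average is $1/m$, so its oscillation is at least that amount. ∎

## D ReLU Experts and Examples

**Proof of Proposition 2.5.** We use three standard facts about scalar classical pseudo-differential operators on a closed $d$-manifold.

- Suppose a kernel is smooth off the diagonal, and near it has an asymptotic expansion in terms homogeneous in $x-x'$ of degrees $j,j+1,\dots$. Then it defines such an operator, of order $-d-j$. The principal symbol is the Fourier transform of the leading term [23].
- Taking a commutator with a smooth function lowers the order by one, and operators of order zero are bounded on $L^2$ [23].
- The real powers of a positive, injective, elliptic operator of non-zero order are pseudo-differential operators of the corresponding orders [24].

Let $\hat x=(1,x)$, and let $\varphi$ be the angle between $\hat x$ and $\hat x'$. By [22], the kernel of $K$ is
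$$\tfrac12\,\hat x\cdot\hat x'+\frac{|\hat x||\hat x'|}{2\pi}\,(\sin\varphi-\varphi\cos\varphi).$$
The map $x\mapsto\hat x/|\hat x|$ embeds $X$ in an open hemisphere. So $\varphi^2$ is smooth on $X\times X$ and vanishes only on the diagonal, where its transverse Hessian is non-degenerate. The second term of the kernel is $\varphi^3$ times a smooth function that is positive on the diagonal.

Away from the origin, the Fourier transform of $|z|^3$ on $\mathbb R^d$ is a non-zero multiple of $|\cdot|^{-d-3}$. Thus $K$ is elliptic of order $-(d+3)$.

If $Kh=0$, then $h$ is orthogonal to every ReLU unit. These units span a dense subspace of $C(X)$ [25], so $h=0$.

It follows that $[K^\gamma,\chi]K^{-\gamma-\beta}$ has order zero for $\beta=1/(d+3)$. By the closed graph theorem on $C^\infty(X)$, its norm is at most $C\|\chi\|_{C^N}$ for some $N$. ∎

**Proof of Proposition 5.2.** On the circle, $K$ is a convolution. Its kernel is smooth apart from the cubic singularity above. Integration by parts shows that its eigenvalues satisfy $\kappa_j=c|j|^{-4}+O(|j|^{-5})$ with $c>0$, and all are positive by injectivity.

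The Fourier coefficients of $y$ are a constant multiple of $1/j$ for odd $j$, and zero for even $j$. Hence
$$\bar L(t)\asymp\sum_{j\text{ odd}}j^{-2}e^{-2t\kappa_j/m}\asymp t^{-1/4},\qquad s_t^2\asymp t^{-5/4}.$$

Up to a constant, multiplication by $x_2$ takes the difference of the coefficients at $j-1$ and $j+1$. The $j$th coefficient of $x_2\bar r_t$ is therefore $O(j^{-2}e^{-c't/j^4})$ for $j\ne0$. For $j=0$ it is exponentially small in $t$. Thus
$$\|K^{1/2}(x_2\bar r_t)\|^2\lesssim t^{-7/4}=o(s_t^2).$$
By (7), $\int x_2^2\,d\mu_t\to0$. Each $\mu_t$ is invariant under $x\mapsto-x$, so $\mu_t$ converges to the uniform measure $\mu$ on $\{(\pm\varrho,0)\}$.

For the plain gate $\Sigma(\mu)=\mathrm{diag}(1,\varrho^2,0)$. For the balanced gate $\Sigma(\mu)=\mathrm{diag}(0,\varrho^2,0)$. This proves part 1.

The reflection $x_2\mapsto-x_2$ preserves $P$, $\mu$ and $v$. By the uniqueness in (5), it preserves $W^Z$. So the $x_2$-component of every $W^Z_k$ vanishes. Since $x_1$ and $\mathrm{sign}(x_2)$ are independent under $P$, part 2 follows.

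For $\varrho\le1/6$ we have $(1+\varrho^2)/(1-\varrho^2)\le37/35<17/16=1+\beta/4$. This is hypothesis (ii) of Theorem 4.4, and proves part 3. ∎

**Remark D.1 (Tasks that are hard everywhere).** On the same circle, with angle $\varphi$, take $y=\sum_{j\ge1}2^{-2\alpha j}\cos(2^j\varphi)$ with $\alpha\in(0,1)$. The eigenvalue estimate gives $\bar L\asymp t^{-\alpha}$. By (9) and the injectivity of $K$, $g_t$ tends weakly to zero. Only finitely many pairs of frequencies $\pm2^i,\pm2^j$ sum to a given non-zero integer. Every non-zero Fourier coefficient of $g_t^2$ therefore tends to zero, and $\mu_t\to P$. So hypothesis (i) of Theorem 4.4 holds for every $\varrho<1$ and every $\alpha\in(0,1)$.
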